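\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\soft}{soft}

\title{A Sharp Computational Threshold for Hyperparameter Estimation in Sparse Bayesian Learning Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Bayesian learning (SBL) estimates one prior variance per weight by minimizing a non-convex marginal likelihood objective. Many algorithms exist for this problem, but their guarantees for non-orthogonal dictionaries concern only stationary points. This paper shows that the complexity of the problem changes abruptly when the restricted isometry constant $\delta$ of the dictionary crosses $1/3$. For dictionaries of full column rank, this is the point where the Gram matrix has condition number two. Below the threshold, the objective has exactly one Karush--Kuhn--Tucker (KKT) point, and positive iterates of the expectation-maximization, MacKay, and convex bounding algorithms converge to this global minimizer. A thresholding algorithm computes it at a linear rate that depends only on $\delta$. The same conclusions hold for overcomplete dictionaries on a sublevel set whose height is proportional to the isometry order. For every $\delta>1/3$, computing a KKT point to a prescribed precision is CLS-complete, approximating any local minimizer is NP-hard, and so is estimating the optimal value within a constant per hyperparameter.
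\end{abstract}

\section{Introduction}
Hierarchical Bayesian models are a standard tool in inverse problems, signal processing, and machine learning. They allow the data to determine the regularization, and they attach a measure of uncertainty to the reconstruction. When the unknown is expected to be sparse, one of the most common choices is sparse Bayesian learning (SBL) \cite{Tipping,WipfRao}. It gives each weight a centered Gaussian prior with its own variance. A weight is discarded when its estimated variance is zero.

These variances, called hyperparameters, are usually estimated by maximizing the marginal likelihood \cite{MacKay}. The resulting problem has one variable for every column of the dictionary and is not convex. Its solution determines the whole posterior distribution, so it is important to know when it can be solved efficiently.

The classical methods are the expectation-maximization (EM) algorithm \cite{Tipping,WipfRao}, the MacKay (MK) algorithm \cite{MacKay}, and the convex bounding (CB) algorithm \cite{WipfNag}. Yu, Shen, and Song \cite{YSS} derived all three from one linearization scheme, computed their rates for the identity dictionary, and proposed a further method with a subsequential convergence guarantee. More recently, Balaji, Chen, Cabric, and Rao \cite{Balaji} showed that the classical updates descend a common majorant. Ollila, Esfandiari, Palomar, and Wang \cite{Ollila} developed successive convex approximations whose accumulation points satisfy the Karush--Kuhn--Tucker (KKT) conditions. These results do not say whether the point obtained is a global optimizer, or whether some algorithm has a good linear rate on all inputs. The large-system analysis of \cite{Xiao} also follows a selected branch of stationary points. In the other direction, the noiseless limit of SBL recovers maximally sparse representations \cite{WipfRao}, which are NP-hard to find \cite{Natarajan}. That connection gives no information about well-conditioned dictionaries at a bounded signal-to-noise ratio.

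In this paper, we locate the boundary between the tractable and the intractable cases in terms of the restricted isometry constant $\delta$. For $\delta\le 1/3$, we prove that the global optimizer is the only KKT point and that the three classical algorithms converge to it. For $\delta<1/3$, we compute it by an iteration that reduces the error by the factor $3(1+\delta)/4$ in every step. If the dictionary is overcomplete, these statements require a bound on the objective value, which we verify for sparse signals. For every $\delta>1/3$, uniqueness fails and each of the three usual notions of a solution becomes hard. KKT points are CLS-complete to compute, local optimizers are NP-hard to approximate, and the optimal value is NP-hard to estimate within a constant per hyperparameter. The hard dictionaries have full column rank, and their Gram matrices have condition number arbitrarily close to two. Thus no choice of surrogate function or step size yields a running time polynomial in the input length and the number of correct digits, unless all of CLS is solvable in polynomial time.

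Our positive results start from the interpretation of SBL as a reweighted $\ell_1$ method with a non-separable concave penalty, due to Wipf, Nagarajan, and Rao \cite{WipfNag,WRN}. For separable penalties, it is well known that the curvature of the data term can offset the concavity of the penalty \cite{Zhang,Loh}. The SBL penalty is defined implicitly and depends on the dictionary. Our main estimate is that its concavity is at most half of the largest curvature of the data term. The hardness results use the theorem of Fearnley, Goldberg, Hollender, and Savani on quadratic programs \cite{FGHS2} and a copositivity argument in the spirit of Ahmadi and Zhang \cite{AZ}. The new ingredient is a family of dictionaries just above the threshold in which a quadratic program can be embedded without creating other KKT points.

Section~\ref{sec:model} reviews the model and fixes the notation. Section~\ref{sec:framework} rewrites the KKT conditions as a thresholding equation and proves the main estimate. Sections~\ref{sec:below} and~\ref{sec:above} treat the two sides of the threshold, and Section~\ref{sec:conclusion} contains concluding remarks.

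\section{Sparse Bayesian Learning Models}\label{sec:model}
We consider observations $y=Fx+\epsilon$, where $F\in\R^{m\times n}$ has nonzero columns $f_1,\dots,f_n$. The SBL model assumes $\epsilon\sim\mathcal N(0,\beta^{-1}I)$ with $\beta$ given, and $x\sim\mathcal N(0,\Gamma)$ with $\Gamma=\diag(\gamma)$ and $\gamma\in\R^n_+=[0,\infty)^n$. After replacing $(y,x,\gamma)$ by $(\sqrt\beta\,y,\sqrt\beta\,x,\beta\gamma)$, we may take $\beta=1$. Maximizing the marginal likelihood is then equivalent to
\begin{equation}\label{eq:L}
\min_{\gamma\in\R^n_+}L(\gamma):=y\T S^{-1}y+\log\det S,\qquad S=S(\gamma)=I+F\Gamma F\T .
\end{equation}
Both terms are nonnegative. The sublevel sets of $L$ are compact because $\det S\ge1+\gamma_i\|f_i\|^2$.

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_\infty$ for the maximum norm or the largest absolute row sum. The columns of $F$ indexed by $J$ form the matrix $F_J$. We set
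\[
Z=F\T S^{-1}F,\qquad u=F\T S^{-1}y,\qquad t_i=u_i^2/Z_{ii}.
\]
The posterior mean is $\mu(\gamma)=\Gamma u$. Direct calculations give
\begin{equation}\label{eq:identities}
\partial_iL=Z_{ii}(1-t_i),\quad \frac{\partial Z_{ii}}{\partial\gamma_j}=-Z_{ij}^2,\quad y-F\mu=S^{-1}y,\quad Z-Z\Gamma Z=F\T S^{-2}F .
\end{equation}
In particular, $\|F\mu\|\le\|y\|$ and $0\le\gamma_iZ_{ii}<1$. The classical algorithms replace $\gamma_i$ by $r_i\gamma_i$, where
\begin{equation}\label{eq:updates}
r_i^{\rm EM}=1+\gamma_iZ_{ii}(t_i-1),\qquad r_i^{\rm MK}=t_i,\qquad r_i^{\rm CB}=\sqrt{t_i}.
\end{equation}

We call $\gamma$ \emph{complementary} if $\gamma_i(1-t_i)=0$ for all $i$. These are the fixed points of each update in \eqref{eq:updates}. A complementary point is a \emph{KKT point} if also $t_i\le1$ for all $i$. We call $\gamma\in\R_+^n$ an \emph{$\varepsilon$-KKT point} if
\begin{equation}\label{eq:epsKKT}
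\big|\min\{\gamma_iZ_{ii},\,1-t_i\}\big|\le\varepsilon,\qquad 1\le i\le n .
\end{equation}
This criterion is invariant under rescaling the columns. The unnormalized gradient would not be a meaningful criterion, since it tends to zero when all $\gamma_i$ tend to infinity.

We will use the variational formula \cite{WipfNag}, \cite[Theorem 3.1]{YSS}
\begin{equation}\label{eq:var}
y\T S^{-1}y=\min_{x\in\R^n}\ \|y-Fx\|^2+\sum_{i=1}^n x_i^2/\gamma_i ,
\end{equation}
in which $0/0=0$ and $c/0=\infty$ for $c>0$. Its unique minimizer is $\mu(\gamma)$. Suppose that $\supp\gamma\subseteq J$ and $\lambda I\preceq F_J\T F_J\preceq\Lambda I$ with $\lambda>0$. Applying \eqref{eq:var} to $y=F_Jv$ gives
\begin{equation}\label{eq:Zbounds}
(\Gamma_{JJ}+\lambda^{-1}I)^{-1}\preceq Z_{JJ}\preceq(\Gamma_{JJ}+\Lambda^{-1}I)^{-1}.
\end{equation}
The upper bound uses only $F_J\T F_J\preceq\Lambda I$.

Finally, for an integer $s\ge3$, we say that $F$ has the restricted isometry property $\mathrm{RIP}(s,\delta)$ \cite{CT} if
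\[
(1-\delta)I\preceq F_J\T F_J\preceq(1+\delta)I\qquad\text{whenever } |J|\le s .
\]
We allow $s>n$, and write $\mathrm{RIP}(\infty,\delta)$ if the property holds for every $s$. Rescaling $F$ only rescales $\gamma$. Hence $\mathrm{RIP}(\infty,\delta)$ amounts to the bound $(1+\delta)/(1-\delta)$ on the condition number of $F\T F$. This bound equals $2$ when $\delta=1/3$.

\section{A Thresholding Framework for Hyperparameter Estimation}\label{sec:framework}
In this section, we express the KKT conditions through the posterior mean. At a KKT point we have $|\mu_i|=\gamma_i\sqrt{Z_{ii}}$. This suggests assigning to any $x\in\R^n$ positive weights $w$ that satisfy
\begin{equation}\label{eq:w}
w_i=\sqrt{Z_{ii}(|x|/w)},\qquad 1\le i\le n,
\end{equation}
where absolute values and quotients are taken entrywise. We first show that these weights are well defined and easy to compute. The argument resembles the one used for Lewis weights in \cite{CP}.

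\begin{lem}\label{lem:w}
For every $F$ and $x$, the right side of \eqref{eq:w} is a contraction in $w$ with factor $1/2$ for the metric $\|\log w-\log w'\|_\infty$. Consequently, \eqref{eq:w} has a unique positive solution $w(x)$, which is a smooth function of $|x|\in\R^n_+$.
\end{lem}
\begin{proof}
By \eqref{eq:identities}, the Jacobian in the coordinates $\log w$ has entries $\gamma_jZ_{ij}^2/(2Z_{ii})\ge0$, where $\gamma=|x|/w$. Its $i$th row sum is $(Z\Gamma Z)_{ii}/(2Z_{ii})\le1/2$. The contraction principle gives existence and uniqueness. Since $Z$ is smooth in a neighborhood of $\R^n_+$, the implicit function theorem gives smoothness.
\end{proof}

The next estimate determines the threshold.

\begin{lem}\label{lem:lip}
Suppose that $F_J\T F_J\preceq\Lambda I$. If $x\ne x'$ are supported in $J$, then
\[
\|w(x)_J-w(x')_J\|<\frac\Lambda2\,\|x-x'\| .
\]
\end{lem}
\begin{proof}
The weights indexed by $J$ solve \eqref{eq:w} for the dictionary $F_J$, so we may assume that $J$ contains all indices. We may also assume $|x|\neq|x'|$. Let $\xi$ move at constant speed along the open segment from $|x|$ to $|x'|$, and let a dot denote the derivative. Put $w=w(\xi)$, $\gamma=\xi/w$, and
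\[
B_{ij}=\frac{Z_{ij}^2}{w_iw_j},\qquad \Theta=(\Gamma+\Lambda^{-1}I)^{-1}.
\]
For $v\in\R^n$ and $D=\diag(v/w)$, the bound $Z\preceq\Theta$ in \eqref{eq:Zbounds} and the identity $Z_{ii}=w_i^2$ yield
\[
0\le v\T Bv=\tr(DZDZ)\le\tr(D\Theta DZ)=v\T\Theta v .
\]
Thus $0\preceq B\preceq\Theta$, which implies $B\Theta^{-1}B\preceq B$.

Let $z_i=w_i\dot\gamma_i$. Differentiating $w_i^2=Z_{ii}$ and $\xi_i=\gamma_iw_i$ gives $\dot w=-Bz/2$ and $\dot\xi=z+\Gamma\dot w$. It follows that
\[
\dot w\T\Theta^{-1}\dot w\le\tfrac14z\T Bz=-\tfrac12\dot w\T z=-\tfrac12\dot w\T\dot\xi+\tfrac12\dot w\T\Gamma\dot w ,
\]
that is,
\[
\Lambda^{-1}\|\dot w\|^2+\tfrac12\dot w\T\Gamma\dot w\le-\tfrac12\dot w\T\dot\xi .
\]
On the open segment, $\dot\xi_i\ne0$ implies $\gamma_i>0$. If $\dot w\T\Gamma\dot w=0$, the right side therefore vanishes and $\dot w=0$. Otherwise we apply the Cauchy--Schwarz inequality. In both cases $\|\dot w\|<\frac\Lambda2\|\dot\xi\|$. We finish by integrating and using $\||x|-|x'|\|\le\|x-x'\|$.
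\end{proof}

We now define the entrywise soft thresholding $\soft(v,w)_i=\sign(v_i)\max\{|v_i|-w_i,0\}$ and the map
\[
\cT(x)=\soft\big(x+F\T(y-Fx),\,w(x)\big).
\]

\begin{prop}\label{prop:T}
The following statements hold.
\begin{enumerate}[(i)]
\item If $\gamma$ is a KKT point and $x=\mu(\gamma)$, then $\gamma=|x|/w(x)$ and $\cT(x)=x$.
\item Suppose that $F$ has $\mathrm{RIP}(s,\delta)$. If $x\ne x'$ are supported in a set $J$ with $|J|\le s$, then
\[
\|\cT(x)_J-\cT(x')_J\|<\rho\,\|x-x'\|,\qquad \rho:=\frac{1+3\delta}{2}.
\]
\end{enumerate}
\end{prop}
\begin{proof}
(i) Let $w_i=\sqrt{Z_{ii}(\gamma)}$. The KKT conditions state that $|u_i|\le w_i$, with equality if $\gamma_i>0$. Hence $|x_i|=\gamma_iw_i$, and $w=w(x)$ by Lemma~\ref{lem:w}. Moreover, $u=F\T(y-Fx)$, and $u_i=w_i\sign(x_i)$ whenever $x_i\ne0$. Thus $\soft(x+u,w)=x$.

(ii) Soft thresholding is $1$-Lipschitz in each argument, and $\|I-F_J\T F_J\|\le\delta$. By Lemma~\ref{lem:lip} with $\Lambda=1+\delta$, the left side is less than $\big(\delta+\frac{1+\delta}{2}\big)\|x-x'\|$.
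\end{proof}

\section{Hyperparameter Estimation below the Threshold}\label{sec:below}
Throughout this section, $F$ has $\mathrm{RIP}(s,\delta)$ with $\delta\le1/3$, so that $\rho\le1$. We will work on the set
\[
\Omega=\big\{\gamma\in\R^n_+:\ \min\{L(\gamma),\|y\|^2\}\le s/4\big\}.
\]
It is the whole orthant if $\|y\|^2\le s/4$, and it is a sublevel set of $L$ otherwise. Under $\mathrm{RIP}(\infty,\delta)$ we can take $s$ as large as we like. In that case $\Omega=\R^n_+$, and all hypotheses on $\min L$ below hold for every $y$.

\subsection{Uniqueness of the KKT point}
Proposition~\ref{prop:T} applies to sparse vectors, so we begin with a bound on the support.

\begin{lem}\label{lem:sparse}
Every complementary point $\gamma\in\Omega$ satisfies $|\supp\gamma|\le 2y\T S^{-1}y\le s/2$.
\end{lem}
\begin{proof}
Let $e=S^{-1}y$ and $H=I-S^{-1}\succeq0$. By complementarity,
\[
y\T S^{-1}y=\|e\|^2+\sum_i\gamma_iu_i^2=\|e\|^2+\sum_i\gamma_iZ_{ii}=\|e\|^2+\tr H .
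\]
For $j\in\supp\gamma$, we have $\|f_j\|^2=Z_{jj}+f_j\T Hf_j=(f_j\T e)^2+f_j\T Hf_j$. Summing over a set $J\subseteq\supp\gamma$ with $|J|\le s$ gives
\[
(1-\delta)|J|\le(1+\delta)\big(\|e\|^2+\tr H\big).
\]
Therefore $\min\{|\supp\gamma|,s\}\le2y\T S^{-1}y\le2\min\{L(\gamma),\|y\|^2\}\le s/2$, and the claim follows.
\end{proof}

\begin{thm}\label{thm:unique}
Suppose that $\min L\le s/4$. Then $L$ has a unique global minimizer $\gamma^*$, and it is the only KKT point in $\Omega$. Moreover, $\Omega$ contains finitely many complementary points.
\end{thm}
\begin{proof}
Global minimizers exist, belong to $\Omega$, and are KKT points. By Lemma~\ref{lem:sparse}, two KKT points in $\Omega$ are supported in a common set of size at most $s$. Their posterior means are fixed points of $\cT$, so they agree by Proposition~\ref{prop:T}(ii). The KKT points then agree by Proposition~\ref{prop:T}(i). A complementary point with support $J$ is a KKT point for the dictionary $F_J$. The same argument shows that $\Omega$ contains at most one such point for each $J$.
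\end{proof}

\subsection{Global convergence of EM, MK, and CB}
We next show that the classical algorithms find $\gamma^*$. A coordinate that becomes zero under \eqref{eq:updates} remains zero, so we consider sequences with positive entries. EM always preserves positivity. MK and CB preserve it unless some $u_i$ vanishes exactly at an iterate.

\begin{thm}\label{thm:classical}
Let $\{\gamma^{(k)}\}$ be a sequence with positive entries generated by the EM, MK, or CB algorithm from $\gamma^{(0)}\in\Omega$. Then $\gamma^{(k)}$ converges to the global minimizer $\gamma^*$.
\end{thm}
\begin{proof}
Since $L(0)=\|y\|^2$, the assumption implies $\min L\le s/4$. We first prove that a step $\gamma\mapsto\gamma'$ from any $\gamma\in\R^n_+$ strictly decreases $L$ unless $\gamma'=\gamma$. We use the majorant of \cite{WipfNag,Balaji}. Substituting $x=\mu(\gamma)$ into \eqref{eq:var} at $\gamma'$ and linearizing the concave function $\log\det$, we obtain
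\[
L(\gamma')-L(\gamma)\le\sum_{i:\,\gamma_i>0}\gamma_iZ_{ii}\Big(\frac{t_i}{r_i}-t_i+r_i-1\Big).
\]
If $t_i=0$, the expression in parentheses is $r_i-1<0$. Otherwise it equals $(r_i-1)(r_i-t_i)/r_i$, which is nonpositive because $r_i$ lies between $1$ and $t_i$. Suppose that $L(\gamma')=L(\gamma)$. Then $u_i\ne0$ on $\supp\gamma$. Also, $S(\gamma')=S(\gamma)$ by strict concavity, and $\mu(\gamma')=\mu(\gamma)$ by uniqueness in \eqref{eq:var}. Hence $\Gamma'u=\Gamma u$ and $\gamma'=\gamma$.

The sequence thus stays in a compact subset of $\Omega$. The update is continuous on $\R^n_+$ and $L(\gamma^{(k)})$ converges, so every accumulation point is a fixed point. This also implies $\gamma^{(k+1)}-\gamma^{(k)}\to0$. There are finitely many fixed points in $\Omega$ by Theorem~\ref{thm:unique}, so the sequence converges to one of them, say $\bar\gamma$. If $t_i(\bar\gamma)>1$, then $\bar\gamma_i=0$, while the positive sequence $\gamma_i^{(k)}$ is eventually increasing. This is impossible. Thus $\bar\gamma$ is a KKT point, and $\bar\gamma=\gamma^*$.
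\end{proof}

\subsection{A method with a uniform linear rate}
The convergence in Theorem~\ref{thm:classical} can be slow. Even for $F=I$, all three algorithms have error of order $1/k$ in a coordinate with $y_i^2=1$ \cite[Section 4]{YSS}. To obtain a uniform rate, we iterate $\cT$ instead. Let $\mathcal H_K$ keep $K$ entries of largest magnitude and set the others to zero, with $\mathcal H_K$ the identity if $K\ge n$. Starting from $x^{(0)}=0$, we set
\begin{equation}\label{eq:alg}
x^{(k+1)}=\mathcal H_K\big(\cT(x^{(k)})\big),\qquad \gamma^{(k)}=|x^{(k)}|/w(x^{(k)}),\qquad K=\lfloor s/3\rfloor .
\end{equation}

\begin{thm}\label{thm:linear}
Suppose that $\delta<1/3$ and $\min L\le(1-3\delta)^2s/160$. Then
\[
\|x^{(k)}-\mu(\gamma^*)\|\le2\|y\|\Big(\frac{3(1+\delta)}4\Big)^k,\qquad k\ge0 .
\]
For fixed $\delta$ and rational data, an $\varepsilon$-KKT point within distance $\varepsilon$ of $\gamma^*$ can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.
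\end{thm}
\begin{proof}
Let $x^*=\mu(\gamma^*)$ and $q=|\supp x^*|$. By Lemma~\ref{lem:sparse} and $K\ge s/5$, we have $\sqrt{q/K}\le(1-\rho)/2$.

We control the truncation as in \cite{JTK}. Let $v=\cT(x^{(k)})$, and let $J$ consist of $\supp x^*$ and the indices kept by $\mathcal H_K$. Suppose that $j\ge1$ indices of $\supp x^*$ are discarded. Then $K-q+j$ kept indices lie outside $\supp x^*$, and each of their entries is at least as large in magnitude as every discarded entry. Therefore
\[
\|x^{(k+1)}_J-v_J\|^2\le\frac{j}{K-q+j}\|v_J-x^*_J\|^2\le\frac qK\|v_J-x_J^*\|^2 .
\]
The final bound also holds if $j=0$. The set $J\cup\supp x^{(k)}$ has at most $2K+q\le s$ elements, so Proposition~\ref{prop:T} gives
\[
\|x^{(k+1)}-x^*\|\le\big(1+\sqrt{q/K}\big)\rho\,\|x^{(k)}-x^*\|\le\frac{1+\rho}2\|x^{(k)}-x^*\| .
\]
Since $(1+\rho)/2=3(1+\delta)/4$ and $\|x^*\|\le\|y\|/\sqrt{1-\delta}$, the first claim follows.

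For the second claim, \eqref{eq:Zbounds} gives $w_i^2\le4/3$ and $|x_i|w_i+\frac32w_i^2\ge1$ when $x$ has at most $K$ nonzero entries and $w=w(x)$. Thus $(2+|x_i|)^{-1}\le w_i\le2$. By Lemma~\ref{lem:w}, iterating \eqref{eq:w} from $w=\one$ computes $w(x)$ to any precision in logarithmically many steps. This contraction is stable under rounding. So is the outer iteration, since an error $\eta$ in $v$ adds at most $2\eta$ to the last display. By Lemma~\ref{lem:lip} and the bounds on $w$, both $\|\gamma^{(k)}-\gamma^*\|$ and the residual \eqref{eq:epsKKT} are at most $\|x^{(k)}-x^*\|$ times a number of polynomial bit length. Polynomially many steps and digits therefore suffice.
\end{proof}

\subsection{Application to sparse signals}
We now verify the hypothesis on $\min L$ for sparse signals and bound the error of the estimate.

\begin{cor}\label{cor:stat}
Let $\delta<1/3$, $y=Fx^\circ+\epsilon$, and $J^\circ=\supp x^\circ$. Then
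\begin{equation}\label{eq:oracle}
\min L\le\|\epsilon\|^2+\sum_{i\in J^\circ}\big(1+\log(1+2(x_i^\circ)^2)\big).
\end{equation}
If the right side is at most $s/4$ and $(f_j\T\epsilon)^2\le2/3$ for all $j\notin J^\circ$, then
\[
\|\mu(\gamma^*)-x^\circ\|\le\frac{2}{1-3\delta}\bigg(\|F_{J^\circ}\T\epsilon\|+\Big(\sum_{i\in J^\circ}\min\{2,(x_i^\circ)^{-2}\}\Big)^{1/2}\bigg).
\]
\end{cor}
\begin{proof}
To obtain \eqref{eq:oracle}, we take $\gamma_i=(x_i^\circ)^2$ and use \eqref{eq:var} and Hadamard's inequality. Let $w=w(x^\circ)$. For $j\notin J^\circ$, \eqref{eq:Zbounds} gives $w_j^2\ge1-\delta\ge2/3$, so $\cT(x^\circ)_j=0$. For $i\in J^\circ$, we have $|\cT(x^\circ)_i-x_i^\circ|\le|f_i\T\epsilon|+w_i$. Here $w_i^2\le2$, and $|x_i^\circ|w_i\le1$ because $\gamma_iZ_{ii}<1$ for every $\gamma$. The vectors $x^\circ$ and $x^*=\mu(\gamma^*)$ have at most $3s/4$ nonzero entries together. Hence $\|x^*-x^\circ\|\le\rho\|x^*-x^\circ\|+\|\cT(x^\circ)-x^\circ\|$, which is the desired bound.
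\end{proof}

For example, a matrix with independent $\mathcal N(0,1/m)$ entries has $\mathrm{RIP}(s,1/4)$ with high probability for $s$ of order $m/\log n$ \cite{CT}. In the original units, let the noise be Gaussian with variance $\sigma^2$, and run SBL with the inflated value $\beta^{-1}=C\sigma^2\log n$ for a large constant $C$. If $x^\circ$ has $q$ nonzero entries, then Theorem~\ref{thm:linear} and Corollary~\ref{cor:stat} apply with high probability once $m\gtrsim q\log n\,\log(2+\beta\|x^\circ\|^2)$. The global minimizer is then computable in polynomial time. Its estimation error is $O(\sigma\sqrt{q\log n})$ in probability, and $O(\sigma\sqrt q)$ if all nonzero entries exceed $\sigma\log n$ in magnitude.

\section{Hyperparameter Estimation above the Threshold}\label{sec:above}
We now fix a rational $\delta\in(1/3,1)$. Let $\mathcal I_\delta$ be the class of rational inputs $(F,y)$ such that $F$ has $\mathrm{RIP}(\infty,\delta)$ and $\|y\|^2\le16n$. We will prove that \eqref{eq:L} is hard on this class. Unless stated otherwise, the constants $C\ge1$ and those in $O(\cdot)$ depend only on $\delta$.

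\subsection{A block model}
Choose a rational $\bar p\in(1/2,3/4]$ with $(1-\bar p)^{-1}<(1+\delta)/(1-\delta)$. This is possible exactly because $\delta>1/3$. The smaller root of $1-2p+p^2/N$ is
\[
p_N=N\big(1-\sqrt{1-1/N}\big),
\]
which decreases to $1/2$ as $N\to\infty$. We fix an integer $N\ge2$ with $p_N<\bar p$.

We call a pair $(P,h)\in\R^{d\times d}\times\R^d$ \emph{admissible} if $P$ is symmetric positive semidefinite, $\|P\|_\infty\le\bar p$, and $\|h\|_\infty\le2$. With such a pair we associate a model with $n=dN$ columns, arranged in $d$ blocks of size $N$, by requiring
\begin{equation}\label{eq:block}
F\T F=G:=I-P\otimes\frac{\one\one\T}N,\qquad F\T y=h\otimes\one .
\end{equation}
For rational $(P,h)$, such data can be computed in polynomial time. Indeed, write $G=U\T DU$ with rational $U$ and diagonal $D$. A positive rational $a/b=ab/b^2$ is a sum of polynomially many rational squares, as one sees from the binary expansion of $ab$. This gives a rational $F$, and we take $y=FG^{-1}(h\otimes\one)$. Since $(1-\bar p)I\preceq G\preceq I$, we have $\|y\|^2\le16n$, and a fixed rational multiple of $F$ has $\mathrm{RIP}(\infty,\delta)$. This last rescaling multiplies $\gamma$ by a constant and preserves \eqref{eq:epsKKT}, so we omit it below.

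For $a\in[0,1)^d$ and $A=\diag(a)$, we define the reduced objective
\begin{equation}\label{eq:ell}
\ell(a)=-\sum_{i=1}^d\log(1-a_i)+\frac1N\log\det(I-AP)-h\T A(I-PA)^{-1}h .
\end{equation}
Its partial derivatives are
\begin{equation}\label{eq:psi}
\partial_i\ell(a)=\frac1{1-a_i}-\psi_i(a),\qquad \psi_i(a)=\frac1N\big[(I-PA)^{-1}P\big]_{ii}+\big[(I-PA)^{-1}h\big]_i^2 .
\end{equation}
Admissibility implies $0\le\psi_i\le67$. We relate $\ell$ to $L$ through the change of variables
\[
\alpha_{ij}=\frac{\gamma_{ij}}{1+\gamma_{ij}},\qquad a_i=\frac1N\sum_{j=1}^N\alpha_{ij},
\]
where $\gamma_{ij}$ is the $j$th hyperparameter in block $i$.

\begin{lem}\label{lem:reduce}
The following statements hold for the model \eqref{eq:block}.
\begin{enumerate}[(i)]
\item We have $L(\gamma)\ge\|y\|^2+N\ell(a)$, with equality if $\gamma$ is constant on each block.
\item If $\gamma$ is an $\varepsilon$-KKT point with $\varepsilon\le1/8$, then $|\min\{a_i,\partial_i\ell(a)\}|\le600\varepsilon$ for all $i$.
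\item Every KKT point is constant on each block. If $\gamma$ is a local minimizer of $L$, then $a$ is a local minimizer of $\ell$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) For positive $\gamma$, the Woodbury identity gives
\[
L(\gamma)=\|y\|^2-y\T F(\Gamma^{-1}+G)^{-1}F\T y+\log\det(I+\Gamma G).
\]
Let $V=I_d\otimes\one/\sqrt N$. Then $\Gamma^{-1}+G=\diag(\alpha)^{-1}-VPV\T$ and $V\T\diag(\alpha)V=A$. The Neumann series and the determinant identity $\det(I-XY)=\det(I-YX)$ yield
\begin{equation}\label{eq:Lalpha}
L(\gamma)=\|y\|^2-\sum_{i,j}\log(1-\alpha_{ij})+\log\det(I-AP)-Nh\T A(I-PA)^{-1}h .
\end{equation}
This extends to $\R^n_+$ by continuity, and Jensen's inequality proves (i).

(ii) By \eqref{eq:Lalpha}, $\partial L/\partial\gamma_{ij}=(1-\alpha_{ij})\big(1-(1-\alpha_{ij})\psi_i\big)$, where $\psi_i=\psi_i(a)$. By \eqref{eq:Zbounds}, the corresponding diagonal entry of $Z$ lies between $(1-\alpha_{ij})/4$ and $1-\alpha_{ij}$. Hence \eqref{eq:epsKKT} implies
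\begin{equation}\label{eq:alphares}
\big|\min\{\alpha_{ij},\,1-(1-\alpha_{ij})\psi_i\}\big|\le4\varepsilon .
\end{equation}
For fixed $\psi_i\ge0$, this minimum is nondecreasing in $\alpha_{ij}$. The same inequality thus holds for the average $a_i$. It shows that $a_i\le1/2$ or $(1-a_i)\psi_i\ge1/2$, so that $1-a_i\ge1/134$. Dividing the second argument of the minimum by $1-a_i$ proves (ii).

(iii) For $\varepsilon=0$, \eqref{eq:alphares} forces $\alpha_{ij}=0$ if $\psi_i\le1$, and $\alpha_{ij}=1-1/\psi_i$ otherwise. The last claim now follows from (i).
\end{proof}

We next show that the gradient and the Hessian of $\ell$ at the origin can be prescribed. An algorithm may return a KKT point anywhere in the orthant, so we also need a global inequality.

\begin{prop}\label{prop:embed}
There is a rational constant $\theta_0\in(0,1)$ with the following property. Let $\zeta>0$, $c\in\R^d$, and the symmetric matrix $Q$ be rational, with $\|c\|_\infty,\|Q\|_\infty\le\theta_0/d$. In polynomial time one can compute a rational admissible pair for which $\nabla\ell(0)=c$, the matrix $Q'=\nabla^2\ell(0)$ satisfies $\|Q'-Q\|_\infty\le\zeta$, and
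\begin{align}
a\T\nabla\ell(a)&\ge c\T a+a\T Q'a, && a\in[0,1)^d,\label{eq:radial}\\
\|\nabla^2\ell(a)-Q'\|_\infty&\le C\|a\|_\infty, && a\in[0,1/2]^d.\label{eq:local}
\end{align}
\end{prop}
\begin{proof}
From \eqref{eq:psi}, we have $\partial_i\ell(0)=1-P_{ii}/N-h_i^2$ and $\partial_i\partial_j\ell(0)=I_{ij}-P_{ij}^2/N-2h_ih_jP_{ij}$. These equal $c_i$ and $Q_{ij}$ if we choose
\begin{gather*}
h_i=\Big((1-c_i)^2-\frac{1-Q_{ii}}N\Big)^{1/4},\qquad P_{ii}=N(1-c_i-h_i^2),\\
P_{ij}=N\Big(\sqrt{h_i^2h_j^2-Q_{ij}/N}-h_ih_j\Big),\qquad i\ne j.
\end{gather*}
We round $h_i$ and $P_{ij}=P_{ji}$ to rationals, and compute $P_{ii}$ exactly from the rounded $h_i$. Then $\nabla\ell(0)=c$ holds exactly, and polynomially many digits ensure $\|Q'-Q\|_\infty\le\zeta$. For $c=0$ and $Q=0$, the unrounded formulas give the pair $(p_NI,h_N\one)$ with $h_N=(1-1/N)^{1/4}$. With sufficiently fine rounding,
\begin{equation}\label{eq:close}
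\|P-p_NI\|_\infty+\|h-h_N\one\|_\infty\le C\theta_0/d .
\end{equation}
In particular, the pair is admissible if $\theta_0$ is small.

For any pair of the form $(pI,h_0\one)$, formula \eqref{eq:psi} becomes
\begin{equation}\label{eq:scalar}
\partial_i\ell(a)=\frac{(1-pa_i)^2-\frac pN(1-a_i)(1-pa_i)-h_0^2(1-a_i)}{(1-a_i)(1-pa_i)^2}.
\end{equation}
The numerator is quadratic in $a_i$, with leading coefficient $p^2(1-1/N)$. For $(p_NI,h_N\one)$ it has a double zero at the origin. Hence $\partial_i\ell(a)\ge a_i^2/8$ on $[0,1)^d$ for this pair.

We compare the two pairs by expanding $\psi_i$ in powers of $A$. The part of degree $k$ is
\[
\frac1N[(PA)^kP]_{ii}+\sum_{j=0}^k[(PA)^jh]_i\,[(PA)^{k-j}h]_i .
\]
By \eqref{eq:close}, its values for the two pairs differ by at most $C(k+2)^2(3/4)^k(\theta_0/d)\|a\|_\infty^k$. The term $1/(1-a_i)$ is the same for both pairs. Summing over $k\ge2$, we obtain
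\[
\partial_i\ell(a)-c_i-(Q'a)_i\ge a_i^2/8-C(\theta_0/d)\|a\|_\infty^2 .
\]
We multiply by $a_i$ and sum over $i$. The right side becomes at least $(1/8-C\theta_0)\|a\|_\infty^3$, which is nonnegative for small $\theta_0$. This proves \eqref{eq:radial}. The Jacobian of the part of degree $k$ has $\|\cdot\|_\infty$ norm at most $C(k+2)^2(3/4)^k\|a\|_\infty^{k-1}$. Together with $(1-a_i)^{-2}-1\le6a_i$ for $a_i\le1/2$, this proves \eqref{eq:local}.
\end{proof}

\subsection{KKT points in the block model}
The class CLS consists of the search problems that reduce to finding approximate fixed points of gradient descent on a bounded domain. It equals $\mathrm{PPAD}\cap\mathrm{PLS}$ \cite{FGHS1}, and its complete problems are believed to have no polynomial-time algorithm. By \cite{FGHS2}, the following problem is CLS-complete. Given a rational quadratic polynomial $g$ in $r$ variables and $\varepsilon_0>0$ in binary, find $x\in[0,1]^r$ such that
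\begin{equation}\label{eq:QP}
x_i>0\ \Rightarrow\ \partial_ig(x)\le\varepsilon_0,\qquad x_i<1\ \Rightarrow\ \partial_ig(x)\ge-\varepsilon_0 .
\end{equation}

\begin{thm}\label{thm:CLS}
Given $(F,y)\in\mathcal I_\delta$ and $\varepsilon\in(0,1)$ in binary, computing an $\varepsilon$-KKT point of $L$ is CLS-complete.
\end{thm}
\begin{proof}
We first move \eqref{eq:QP} to the orthant. After scaling $g$, we may assume $\|\nabla^2g\|_\infty\le1$, $\|\nabla g(0)\|_\infty\le1$, and $\varepsilon_0\le1$. Let $\eta=\varepsilon_0/6$ and $d=2r$. For $v=(x,\bar x)\in\R_+^d$, define
\[
\varphi(v)=g(x)+\frac1{2\eta}\|x+\bar x-\one\|^2=\tfrac12v\T Mv+b\T v+\varphi(0).
\]
Then $v\T Mv\ge(\eta^{-1}-1)\|v\|^2\ge\|v\|^2$ on $\R^d_+$. We claim that any $v\in\R^d_+$ with
\begin{equation}\label{eq:orthant}
|\min\{v_j,\partial_j\varphi(v)\}|\le\eta,\qquad1\le j\le d,
\end{equation}
yields a solution of \eqref{eq:QP}. Put $\lambda_i=(x_i+\bar x_i-1)/\eta$. The derivatives of $\varphi$ in $\bar x_i$ and $x_i$ are $\lambda_i$ and $\partial_ig(x)+\lambda_i$, and both are at least $-\eta$. If a largest entry $x_i$ of $x$ exceeds $\eta$, then $(x_i-1)/\eta\le\lambda_i\le\eta+1+x_i$. Thus $\|x\|_\infty\le1+4\eta$. For any $i$, the inequality $x_i>\eta$ implies $\partial_ig(x)\le2\eta$. The inequality $x_i<1-2\eta$ implies $\bar x_i>\eta$, hence $\lambda_i\le\eta$ and $\partial_ig(x)\ge-2\eta$. We round the entries $x_i\le\eta$ to $0$ and the entries $x_i\ge1-2\eta$ to $1$. This changes $\nabla g$ by at most $4\eta$ in each entry, which proves the claim.

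We next embed $\varphi$ in the block model. Let $\theta=\theta_0/(d(\|M\|_\infty+\|b\|_\infty))$, and let $\tau\in(0,1/2]$ be chosen below. We apply Proposition~\ref{prop:embed} with
\[
Q=\theta M,\qquad c=\theta\tau b,\qquad\zeta=\theta\tau ,
\]
and set $\varepsilon=\eta_1/600$, where $\eta_1=\theta\tau^2/d$. By Lemma~\ref{lem:reduce}, an $\varepsilon$-KKT point gives a vector $a$ with $|\min\{a_i,\partial_i\ell(a)\}|\le\eta_1$. Since $\partial_i\ell\le1/(1-a_i)$, we have $a_i\partial_i\ell(a)\le2\eta_1$ for every $i$. For $v=a/\tau$, inequality \eqref{eq:radial} therefore gives
\[
2\ge b\T v+v\T Mv-\tau\|v\|^2\ge\tfrac12\|v\|^2-\|b\|\,\|v\| .
\]
Hence $\|v\|\le R:=2d\|b\|_\infty+2$. If $\tau R\le1/2$, integrating \eqref{eq:local} shows that
\[
\Big\|\frac{\nabla\ell(a)}{\theta\tau}-\nabla\varphi(v)\Big\|_\infty\le\tau R+\frac{C\tau R^2}\theta .
\]
We also have $|\min\{v_i,\partial_i\ell(a)/(\theta\tau)\}|\le\eta_1/(\theta\tau)\le\tau$. Thus \eqref{eq:orthant} holds for $\tau=\eta/(1+R+CR^2/\theta)$, where we take $C$ to be an integer. All parameters have polynomial bit length, which proves hardness.

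It remains to prove membership in CLS. For an input in $\mathcal I_\delta$, let $R_0=4(1+\|y\|^2)/(1-\delta)$. By \eqref{eq:Zbounds} and $\|\mu\|^2\le\|y\|^2/(1-\delta)$, we have $\partial_iL=Z_{ii}-\mu_i^2/\gamma_i^2>0$ whenever $\gamma_i\ge R_0$. Let $\Phi(\gamma)$ be the projection of $\gamma-\nabla L(\gamma)$ onto $[0,2R_0]^n$, and suppose that a point of this box satisfies $\|\Phi(\gamma)-\gamma\|_\infty\le\varepsilon/(3R_0)$. Then the projection does not clip any entry at $2R_0$, so $|\min\{\gamma_i,\partial_iL\}|\le\varepsilon/(3R_0)$. Since $1/(3R_0)\le Z_{ii}\le2$ on the box, $\gamma$ is an $\varepsilon$-KKT point.

The map $\Phi$ is computable in polynomial time and has a Lipschitz constant of polynomial bit length. Finding an approximate fixed point of such a map is in PPAD \cite[Proposition 2.2]{EY}. Away from these points, a short projected gradient step decreases $L$ by at least $2^{-\mathrm{poly}}$. Since $L$ can be evaluated to any precision in polynomial time, rounding the steps and the values to sufficiently fine grids places the problem in PLS.
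\end{proof}

\subsection{Local minimizers in the block model}
Theorem~\ref{thm:CLS} concerns high precision. For local minimizers, even a very coarse approximation is hard.

\begin{thm}\label{thm:local}
Fix $\nu\in(0,1/2)$. Given $(F,y)\in\mathcal I_\delta$, it is NP-hard to find a point within Euclidean distance $n^\nu$ of some local minimizer of $L$.
\end{thm}
\begin{proof}
Consider a graph with $d$ vertices, adjacency matrix $W$, and independence number $\iota$. For $2\le r\le d$, deciding whether $\iota\ge r$ is NP-hard. We apply Proposition~\ref{prop:embed} with $c=0$, $Q=\theta M$, and $\zeta=\theta/(8d)$, where
\[
M=(r-\tfrac12)(I+2W)-\one\one\T,\qquad\theta=\theta_0/(3d^3).
\]

Suppose first that $\iota<r$. The Motzkin--Straus theorem \cite{MS} states that $a\T(I+W)a\ge(\one\T a)^2/\iota$ for $a\in\R_+^d$. Hence $a\T Ma\ge(\one\T a)^2/(2d)$, and \eqref{eq:radial} gives $a\T\nabla\ell(a)>0$ for $a\ne0$. By Lemma~\ref{lem:reduce}, the only local minimizer of $L$ is $\gamma=0$.

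Suppose next that $\iota\ge r$. The indicator $v$ of an independent set of size $r$ satisfies $v\T Mv=-r/2$, so $v\T Q'v<0$. Since $\nabla\ell(0)=0$, the origin is not a local minimizer of $\ell$. We claim that every local minimizer $a$ satisfies $\|a\|_\infty>\theta/(8C)$, with $C$ from \eqref{eq:local}. Otherwise, the second-order necessary condition on $J=\supp a$ gives $M_{JJ}\succeq-I/4$. For an edge $ij$, the quadratic form of $M$ at the difference of the $i$th and $j$th unit vectors is $1-2r\le-3$. Thus $J$ is an independent set. The smallest eigenvalue of $M_{JJ}$ is then $r-\frac12-|J|$. It is at least $-1/4$, and therefore at least $1/2$. Now \eqref{eq:radial} gives $a\T\nabla\ell(a)>0$, which contradicts the first-order condition. This proves the claim, and every local minimizer of $L$ satisfies $\|\gamma\|>\theta/(8C)$.

Finally, we take the direct sum of $D$ copies of the model, so that $n=DNd$. A local minimizer restricts to a local minimizer in each copy. It is zero if $\iota<r$, and its norm exceeds $\sqrt D\,\theta/(8C)$ if $\iota\ge r$. Since $\nu<1/2$, this bound exceeds $2n^\nu$ for some $D$ polynomial in $d$. The required point would distinguish the two cases.
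\end{proof}

\subsection{Global minimizers in the block model}
We start from a single block with two global minimizers. Fix a rational $p\in(p_N,\bar p)$, and for $a\in(0,1)$ let
\[
e(a)=\frac a{1-pa},\qquad \chi(a)=\frac{-\log(1-a)+N^{-1}\log(1-pa)}{e(a)}>0 .
\]
For $d=1$ and $P=p$, we have $\ell(a)=e(a)(\chi(a)-h^2)$. If $h^2=\chi(0+)=1-p/N$, then $\ell'(0)=0$ and $\ell''(0)=1-2p+p^2/N<0$. Hence $\chi$ takes values below $\chi(0+)$. Since $\chi(a)\to\infty$ as $a\to1$, it attains a minimum $h_*^2\in(0,1)$ at some $a_*\in(0,1)$.

Let $\ell_*$ be the reduced objective for $h=h_*>0$. It is nonnegative and vanishes at $0$ and $a_*$. It has no other zero, because its derivative has at most two zeros by \eqref{eq:scalar}. The pair $(pI,h_*\one)$ thus gives a model with exactly $2^{n/N}$ global minimizers. In particular, Theorem~\ref{thm:unique} fails for every $\delta>1/3$. Coupling the blocks gives the last result.

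\begin{thm}\label{thm:global}
There is a constant $c_\delta>0$ such that, given $(F,y)\in\mathcal I_\delta$, it is NP-hard to estimate $\min L$ within an additive error $c_\delta n$.
\end{thm}
\begin{proof}
The maximum cut problem is APX-hard on graphs of degree at most three \cite{AK}. After isolated vertices are removed, the maximum cut of such a graph is at least a quarter of the number $d$ of vertices. Hence there is $c_0>0$ for which estimating it within $c_0d$ is NP-hard.

Let $W$ be the adjacency matrix, $d_i$ the degree of vertex $i$, and $e_*=e(a_*)$. For a small rational $\theta>0$, we take $P=pI-\theta W$ and positive rational $h_i$ with $h_i^2=h_*^2(1+\theta e_*d_i)+O(\theta^2)$. This pair is admissible. With $E=\diag(e(a_i))$, we have
\[
A(I-PA)^{-1}=E-\theta EWE+O(\theta^2),\qquad \det(I-AP)=\det(I-pA)\det(I+\theta EW),
\]
where the error is in the spectral norm. Since $\tr(EW)=0$, it follows that, uniformly on $[0,1)^d$,
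\begin{gather*}
\ell(a)=\sum_i\ell_*(a_i)-\theta h_*^2\,\Xi(a)+O(\theta^2d),\\
\Xi(a)=e_*\sum_id_i\,e(a_i)-2\sum_{\text{edges }ij}e(a_i)e(a_j).
\end{gather*}
On $\{0,a_*\}^d$, the function $\Xi$ is $e_*^2$ times the size of the corresponding cut. Let $\Delta_i$ be the distance from $a_i$ to $\{0,a_*\}$. Rounding $a$ to $\{0,a_*\}^d$ changes $h_*^2\Xi$ by at most $C\sum_i\Delta_i$. For each $\omega>0$, the value $\ell_*(a_i)$ is bounded below by a positive number when $\Delta_i\ge\omega$. If $\theta$ is small enough in terms of $\omega$, we therefore have $\ell_*(a_i)-C\theta\Delta_i\ge-C\theta\omega$ for all $a_i$. Consequently,
\[
\big|\min\ell+\theta h_*^2e_*^2\cdot\text{(maximum cut)}\big|\le C\theta(\omega+\theta)d .
\]
We fix $\omega$ and then $\theta$, independently of the graph, so that the right side is at most $\theta h_*^2e_*^2c_0d/3$. By Lemma~\ref{lem:reduce}, $\min L=\|y\|^2+N\min\ell$. The result follows with $c_\delta=\theta h_*^2e_*^2c_0/3$.
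\end{proof}

We remark that the single block also shows that the level $s/4$ in Theorem~\ref{thm:unique} has the right order. Take $d=1$, $p=3/4$, $N=n$, and the corresponding $h_*$. For any $\delta'\in(0,1/3)$, this dictionary has $\mathrm{RIP}(s,\delta')$ with $s=\lfloor\delta'n\rfloor$. The objective has two global minimizers, although $\min L\le16n=O(s/\delta')$.

\section{Conclusion}\label{sec:conclusion}
We have shown that $\delta=1/3$ is a sharp threshold for hyperparameter estimation in SBL models. Below it, the classical algorithms reach the global minimizer on the set $\Omega$, and a thresholding method computes this minimizer at a rate independent of the dimension and the signal-to-noise ratio. Above it, KKT points, local minimizers, and the optimal value are all hard to compute. Since \eqref{eq:L} is a special case of maximum likelihood estimation of variance components with known residual variance, the hardness results apply to that problem as well.

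Several questions remain. At $\delta=1/3$ we have proved uniqueness and convergence, but no rate. The hardness results concern worst-case inputs, and random observations may be tractable for a larger range of dictionaries. Finally, our application to overcomplete dictionaries inflates the noise variance by a logarithmic factor. It would be useful to understand the denser solutions that arise without this inflation.

\end{document}
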